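# A simpler proof for Baki's pyramidally solvable class of the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baki showed that an asymmetric traveling salesman problem has an optimal pyramidal tour if its costs satisfy a certain condition on the insertion of pyramidal paths. We prove this theorem by one short induction, which keeps his exchange step but needs no analysis of peaks and no separate check of small instances. We also simplify the test of his condition for a given numbering of the $n$ nodes, and reduce its running time from $O(n^4)$ to $O(n^3)$.

*MSC:* 90C27

*Keywords:* Traveling salesman problem; Pyramidal tour; Recognition algorithm

## 1. Introduction

Let $C$ be a real $n\times n$ matrix, $n\ge 2$, whose entry $C(i,j)$ is the cost of going from node $i$ to node $j$. The traveling salesman problem (TSP) asks for a cheapest tour through the nodes $1,\dots,n$. We do not assume that $C$ is symmetric.

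A tour is pyramidal if it climbs from $1$ to $n$ through increasing nodes and returns through decreasing nodes. Although the TSP is NP-hard, dynamic programming finds a cheapest pyramidal tour in $O(n^2)$ time [7]. Any condition that makes such a tour optimal therefore gives a polynomially solvable case. Conditions of this kind are due to Demidenko [6], van der Veen [9], and Baki and Kabadi [2], among others; see the surveys [3,7,8]. Their sufficiency is commonly proved by tour improvement, in which one locates an extreme peak or valley of a tour and modifies the tour there (see [3], or [5] for a recent instance).

Baki [1] gave a condition that covers the van der Veen condition and two Baki–Kabadi conditions. His proof of its sufficiency, the only one we know, takes a smallest counterexample and splits an optimal tour at its second largest peak. It then moves the upper part onto a pyramidal tour of the remaining nodes.

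We keep this exchange step, which is due to Baki, and change the induction around it. Our induction runs over a threshold above which a tour is *assumed* to be pyramidal. As a result, no splitting point has to be found, and nothing has to be shown about the shape of an optimal tour.

Section 2 fixes the terminology. Section 3 proves Baki's theorem and gives the faster test. Section 4 contains an example and compares the arguments with those of [1].

## 2. Notation and definitions

Put $N_x=\{1,\dots,x\}$. A *path* $\mu=[a,b]$ is a sequence of distinct nodes that starts at $a$ and ends at $b$. Its other nodes form its *interior*. A *tour* on $N_x$ is a directed cycle that visits each node of $N_x$ once. We write $C(\mu)$ and $C(\tau)$ for the total cost of the arcs of a path $\mu$ and a tour $\tau$.

A sequence of distinct nodes, in particular a path, is *pyramidal* if it increases up to its largest term and decreases afterwards. Monotone sequences are included. A tour $(1-k_1-\cdots-k_{x-1}-1)$ is *pyramidal* if $k_1,\dots,k_{x-1}$ is pyramidal.

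**Definition 1.** Let $1\le p<x\le n$. A tour on $N_x$ is *$p$-pyramidal* if it visits the nodes of $\{p+1,\dots,x\}$ consecutively and in a pyramidal order.

Thus $1$-pyramidal means pyramidal, while every tour on $N_{p+1}$ is $p$-pyramidal.

**Definition 2** (Baki [1]). The matrix $C$ satisfies *condition (B)* if the following holds whenever $3\le p<x\le n$ and $a,b$ are distinct nodes smaller than $p$. For every pyramidal path $\mu=[a,b]$ with interior $\{p+1,\dots,x\}$, and for each of the two arcs $(u,v)$ with $\{u,v\}=\{p-1,p\}$, there is a pyramidal path $\mu'=[u,v]$ with the same interior such that

$$
C(\mu')-C(u,v)\le C(\mu)-C(a,b). \tag{1}
$$

Inequality (1) is the one used in the proof in [1]. In the copy we consulted, the statement of the theorem has $C(\mu)$ in place of $C(u,v)$. That is a misprint, since every matrix satisfies that version once a large constant is added to its off-diagonal entries.

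## 3. Pyramidal solvability and recognition of the class

**Theorem 1** (Baki [1, Theorem 1]). *If $C$ satisfies condition (B), then some optimal tour is pyramidal.*

**Proof.** We prove the following statement by induction on $p$.

> For every $x$ with $p<x\le n$ and every $p$-pyramidal tour $\tau$ on $N_x$, some pyramidal tour on $N_x$ costs at most $C(\tau)$.

For $p=1$ this is a tautology, and for $p=n-1$ it is the theorem. Let $p\ge2$, and let $\mu=[a,b]$ be the subpath of $\tau$ with interior $\{p+1,\dots,x\}$. It is pyramidal, and $a\ne b$ because $p\ge 2$.

*Case 1: $p\in\{a,b\}$.* A pyramidal sequence stays pyramidal when a node smaller than all its terms is attached at either end. Hence $\tau$ is $(p-1)$-pyramidal, and the induction hypothesis applies.

*Case 2: $a,b<p$.* Then $p\ge3$. Replacing $\mu$ by the arc $(a,b)$ turns $\tau$ into a tour $\sigma$ on $N_p$. Every tour on $N_p$ is $(p-1)$-pyramidal, so by induction some pyramidal tour $\pi$ on $N_p$ has $C(\pi)\le C(\sigma)$. The two largest nodes of a pyramidal tour are adjacent, so $\pi$ has an arc $(u,v)$ with $\{u,v\}=\{p-1,p\}$. Replace this arc by the path $\mu'$ of (1). The result is a $p$-pyramidal tour on $N_x$ of cost

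$$
C(\pi)+C(\mu')-C(u,v)\le C(\sigma)+C(\mu)-C(a,b)=C(\tau),
$$

and it falls under Case 1. $\square$

We turn to the separate question of testing condition (B). For distinct $i,j\le p\le x$, let $M(i,j,p,x)$ be the least cost of a pyramidal path $[i,j]$ with interior $\{p+1,\dots,x\}$. In particular, $M(i,j,x,x)=C(i,j)$. Write

$$
E_x(i,j)=M(i,j,\max\{i,j\},x).
$$

If $p<x$, the smallest interior node $p+1$ comes first or last in the interior, and the other interior nodes may be in any pyramidal order. Therefore

$$
M(i,j,p,x)=\min\{\,C(i,p+1)+E_x(p+1,j),\ \ E_x(i,p+1)+C(p+1,j)\,\}. \tag{2}
$$

For $p=\max\{i,j\}$ this is the standard recurrence for pyramidal paths (see [7] and [4, Section 2.1]). For fixed $x$, it yields the table $E_x$ in $O(n^2)$ time, in decreasing order of $\max\{i,j\}$. We count arithmetic operations and comparisons at unit cost.

**Theorem 2.** *For a given numbering of the nodes, condition (B) can be tested in $O(n^3)$ time and $O(n^2)$ space.*

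**Proof.** Let $H(p,x)$ be the minimum of $M(a,b,p,x)-C(a,b)$ over distinct $a,b<p$. Condition (B) says exactly that, for all $3\le p<x\le n$,

$$
H(p,x)\ge\max\{\,E_x(p-1,p)-C(p-1,p),\ \ E_x(p,p-1)-C(p,p-1)\,\}. \tag{3}
$$

For $3\le p<n$ and $i<p$, put

$$
\alpha(p,i)=\min_{a<p,\ a\ne i}\{C(a,p+1)-C(a,i)\},\qquad
\beta(p,i)=\min_{b<p,\ b\ne i}\{C(p+1,b)-C(i,b)\}.
$$

These $O(n^2)$ numbers do not depend on $x$, and each takes $O(n)$ time to compute. Substituting (2) into the definition of $H$ gives

$$
H(p,x)=\min_{i<p}\ \min\{\,\alpha(p,i)+E_x(p+1,i),\ \ \beta(p,i)+E_x(i,p+1)\,\}. \tag{4}
$$

For each $x$ in turn, compute $E_x$, check (3) for every $p$ by means of (4), and discard $E_x$. Each value of $x$ takes $O(n^2)$ time, and only $O(n^2)$ numbers are stored at once. $\square$

## 4. An example and relationships with the earlier proofs

**Example 1.** Let $C$ satisfy (B) with $n=7$, and take $\tau=(1-4-2-5-7-6-3-1)$. Case 1 applies for $p=6$ and $p=5$. The tour does not change, while the sequence above the threshold grows from $(7)$ to $(7,6)$ and then to $(5,7,6)$.

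For $p=4$, the neighbors of this sequence are $2$ and $3$, so Case 2 applies with $\sigma=(1-4-2-3-1)$. If the induction returns $\pi=(1-2-4-3-1)$, then the nodes $5,6,7$ are inserted between $4$ and $3$, in the order supplied by (B).

The proof of Theorem 1 in [1] is also short. It shares with ours the insertion of $\mu'$ between the two largest nodes of a pyramidal tour, and the cost comparison that follows. It relies in addition on three facts, whose verification is left to the reader:

1. Let $p$ be the second largest peak of a non-pyramidal tour, where a peak is a node larger than both its neighbors. Then the nodes above $p$ form the interior of a single pyramidal subpath, whose ends are distinct and smaller than $p$.
2. The theorem holds for $n=4$.
3. The tour produced by the exchange is pyramidal.

Our proof uses none of these. The first, which is the structural part of the argument in [1], is unnecessary because $p$ is our induction variable and is not extracted from the tour. The second is replaced by the tautology at $p=1$. The third is true, but we need only that $\mu'$ has $p$ as an end. The one fact used in their place is the first sentence of Case 1.

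The recognition algorithm of [1, Theorem 2] splits a pyramidal path after a whole run of consecutive nodes. This calls for tables of run costs and a separate formula for $x=p+1$. It also minimizes over the pair $(a,b)$ for each $p$ and each end of the run, which takes $O(n^4)$ time. Recurrence (2) removes only one node. In each of its two branches, one of $a$ and $b$ is then absent from the term that depends on $x$, and can be minimized out in advance. This removes the run tables and the special case, and saves a factor of $n$.
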